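# The Price of Low Complexity in Secure State Estimation with Non-derogatory Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for an $n$-dimensional linear Gaussian system when an adversary controls $p$ of its $m$ sensors. For non-derogatory $A$, efficient estimators with finite error are known. We ask how large that error must be. The answer depends on $M$, the largest number of eigenvalues within distance $(|\lambda|-1)/2$ of an eigenvalue $\lambda$ with $|\lambda|>1$.

Suppose that $A$ has spectral radius at most 2, inverse-polynomial eigenvalue gaps and polynomially conditioned eigenvectors. For $2p$-sparse detectable systems with polynomially bounded sensor gains, covariances and inverse covariances, we give a polynomial-time estimator whose error is within a factor $m^{O(1)}n^{O(M+1)}$ of the minimax error. Conversely, take any sequence of such rational matrices, of polynomial description length, with $M\ge n^{\Omega(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time estimator has, for infinitely many $n$, error above $\exp(M^{1-\varepsilon})$ on some set of sensors whose minimax error is polynomial.

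Without the gap and conditioning assumptions, a lower bound $\exp(n^{\Omega(1)})$ of the same kind holds whenever $A$ has polynomial norm and $n^{\Omega(1)}$ eigenvalues of modulus at least a fixed $\sigma>1$.

## I. Introduction

A cyber-physical system must keep track of its state even when some sensors report values chosen by an attacker. Redundant sensors make this possible, but searching for the honest ones can take exponential time. A central aim of secure estimation is to avoid that search without losing accuracy.

One line of work determines the redundancy that is needed. Exact reconstruction under $p$ attacked sensors requires $2p$-sparse observability [2], [3], and bounded error requires $2p$-sparse detectability [5]. Banks of estimators indexed by sensor subsets come with quantitative error guarantees [4], [5], but their size is combinatorial.

A second line looks for structure that removes the search. Mao et al. [6] show that noiseless reconstruction is NP-hard in general, using $A=I$, and is polynomial when $A$ is non-derogatory. Li and Mo [1] handle Gaussian noise for non-derogatory $A$ by a convex fusion of single-sensor estimates, and [7] extends this approach to asynchronous sampling. Since almost every matrix is non-derogatory, these results suggest that the difficulty is confined to exceptional dynamics. However, their error bounds are not compared with the minimax error as the dimension grows.

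We show that the difficulty is not exceptional, and we identify the property of the spectrum that causes it.

- For polynomially separated dynamics and polynomially bounded data, we construct a polynomial-time estimator within a factor $m^{O(1)}n^{O(M+1)}$ of the minimax error (Theorem 1). It needs only $2p$-sparse detectability. Without attack, it equals the Kalman estimate with adjustable probability.
- For every polynomial-size sequence of such dynamics with $M\ge n^{\Omega(1)}$, a worst-case loss of $\exp(M^{1-\varepsilon})$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 2). The matrix $A$ is prescribed, and the reduction chooses only the sensors and $p$.
- With polynomially many uniformly unstable modes, a loss of $\exp(n^{\Omega(1)})$ is unavoidable in the same sense, whatever the Jordan structure.

The lower bounds rest on one observation: for a limited time, a matrix with many distinct unstable eigenvalues behaves like many identical copies of a smaller system. During that time the state grows exponentially.

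Several ingredients have earlier sources. Fusing estimates mode by mode through voting, trimming or medians appears in [6], [8], [9]. The product in Lemma 2 is the one in Carleson's interpolation theorem [10]. Lemma 3 uses Forster's rescaling [11] and the Tverberg argument of Knill, Laflamme and Viola for quantum codes [12].

We also need decoding to be hard below half the minimum distance. Kudria and Luo [14] recently proved hardness of bounded distance decoding in that range, and we do not claim the phenomenon as new. The Appendix proves the version needed here, for real codes with an inverse-polynomial margin. It builds on the random-kernel gadget and rank-one test of Bhattiprolu et al. [13].

*Organization:* Section II gives the model and the tools. Section III proves the upper and lower bounds. Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The conjugate transpose and pseudoinverse of $X$ are $X^*$ and $X^+$. The $i$-th row of $C$ is $C_i$. Logarithms are natural.

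## II. Problem Formulation and Preliminary Results

### A. Secure dynamic state estimation

Consider
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k)+a(k),$$
where $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$. The vectors $x(0)\sim N(0,\Sigma)$, $w(k)\sim N(0,Q)$ and $v(k)\sim N(0,R)$ are independent.

An attack $a$ is *$p$-sparse* if it is supported on a fixed set of at most $p$ sensors. Its values may depend arbitrarily on the initial state and the noise. The system is *$2p$-sparse detectable* (or *observable*) if it stays detectable (or observable) after the removal of any $2p$ sensors.

**Definition 1 (Error).** An estimator $f$ maps $y(0:k)$ to $\hat x(k)$, possibly using private randomness. Set
$$\operatorname{err}(f)=\sup_{a\ p\text{-sparse}}\ \sup_k\big(\mathbb E\|\hat x(k)-x(k)\|^2\big)^{1/2},\qquad \operatorname{err}^*=\inf_f\operatorname{err}(f).$$

An estimator with finite error is secure in the sense of [1].

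**Definition 2 (Polynomial time).** A *polynomial-time estimator* is a randomized algorithm whose input consists of rational system data, $p$, and $y(0:k)$. The measurements are rounded to a number of binary places polynomial in $k$ and the data length. The algorithm returns $\hat x(k)$ in time polynomial in its input length.

This definition counts both design and online computation. It allows the whole history to be reprocessed at each step.

**Definition 3 (Separation and crowding).** Let $\Theta\ge2$. The matrix $A$ is *$\Theta$-separated* if its eigenvalues and its matrix $V=[V_1,\dots,V_n]$ of unit eigenvectors satisfy
$$|\lambda_j|\le2,\qquad |\lambda_j-\lambda_l|\ge1/\Theta\quad(j\ne l),\qquad \|V^{-1}\|\le\Theta .$$
With $d_j=|\lambda_j|-1$, the *crowding number* is
$$M(A)=\max_{j:\,d_j>0}\big|\{l:\ |\lambda_l-\lambda_j|\le d_j/2\}\big|,$$
and $M(A)=0$ if no $d_j$ is positive.

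Separation is a quantitative strengthening of the non-derogatory property. The crowding number counts modes that cannot be told apart within their doubling time. We choose real eigenvectors for real eigenvalues, and conjugate eigenvectors for conjugate eigenvalues.

Our lower bounds concern systems that are easy when computation is free.

**Definition 4 (Tame system).** A system is *$c$-tame* if $Q,R,\Sigma$ are identity matrices, $C$ is rational of description length at most $n^c$, every $\|C_i\|\le1$, and
$$\big|\{i:\ |C_ix|\ge n^{-c}\|x\|\}\big|\ge2p+1\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

A tame system is $2p$-sparse observable and has polynomial minimax error. Indeed, let $\hat x$ minimize the $(p+1)$-th largest of the numbers $|y_i(k)-C_i\hat x|$. The minimum is at most $\|v(k)\|_\infty$. Hence $|C_i(\hat x-x(k))|\le2\|v(k)\|_\infty$ for all but $2p$ sensors, and (1) gives $\operatorname{err}^*\le2n^c\sqrt m$.

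### B. Preliminary Results

We use the following standard facts.

- **(F1)** The total variation distance between $N(0,P)$ and $N(s,P)$ is at most $\|P^{-1/2}s\|/2$.
- **(F2)** [15] Let $X_l$ be independent $r\times r$ matrices with $0\preceq X_l\preceq\rho I$ and $\sum\mathbb EX_l=\mu I$. Then $\Pr[\lambda_{\min}(\sum X_l)\le\mu/2]\le re^{-\mu/(8\rho)}$.
- **(F3)** [16] Any $g(D+1)$ points of $\mathbb R^D$ can be split into $g$ groups whose convex hulls share a point.
- **(F4)** [17] There is a sign matrix $E$ with $r$ columns and $O(r^2)$ rows such that a uniformly random row has unbiased, 4-wise independent entries. By the Paley–Zygmund inequality, for every $\varphi\in\mathbb R^r$ at least $3/16$ of the entries of $E\varphi$ have modulus at least $\|\varphi\|/2$.
- **(F5)** [18] A subset of $\{0,1\}^N$ with more than $(N+1)^\nu$ elements takes all $2^\nu$ patterns on some $\nu$ coordinates.
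- **(F6)** [19] Give $N$ elements independent uniform weights in $\{1,\dots,2N\}$. Any nonempty family of subsets has a unique lightest member with probability at least $1/2$.

Our reductions start from the NP-complete problem 1-in-3 SAT [20]. It asks whether given equations $u_i+u_j+u_l=1$ in $\nu$ variables have a solution in $\{0,1\}^\nu$.

## III. Main Results

### A. An estimator whose loss is controlled by crowding

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $A$ be $\Theta$-separated, let every $\|C_i\|\le\Theta$, and let the eigenvalues of $Q,R,\Sigma$ lie in $[1/\Theta,\Theta]$. Suppose that the system is $2p$-sparse detectable. For each $\delta\in(0,1)$ there is an estimator $f$ with*
$$\operatorname{err}(f)\le\delta^{-1/2}\,m^c\,(n\Theta)^{c(M(A)+1)}\operatorname{err}^* .$$
*Without attack, at each time it equals the Kalman estimate with probability at least $1-\delta$. A step costs one Kalman update and $O((p+1)n^2)$ further arithmetic operations. For rational data, including $\Theta$ and $\delta$, it can be evaluated to any polynomial number of bits in polynomial time.*

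In this subsection the hypotheses of Theorem 1 are in force. We write $X\lesssim Y$ for $X\le(mn\Theta)^{O(1)}Y$, with an absolute exponent.

Put $c_{ij}=C_iV_j$. Let $\gamma_j$ be the $(2p+1)$-th largest of $|c_{1j}|,\dots,|c_{mj}|$, or zero if $m\le2p$. By the Hautus test, $\gamma_j>0$ whenever $d_j\ge0$. Define
$$\beta_j=\max(|d_j|,\gamma_j),\qquad \kappa_j^2=\begin{cases}d_j/\gamma_j^2,&d_j\ge\gamma_j,\\ 1/\beta_j,&d_j<\gamma_j.\end{cases}$$
Then $\kappa_j^2\ge1/\beta_j\ge1/\Theta$. The first lemma shows that mode $j$ forces an error of about $\kappa_j$ on every estimator.

**Lemma 1.** $\max_j\kappa_j\lesssim\operatorname{err}^*$.

*Proof.* Fix $j$. Remove the $2p$ sensors with the largest $|c_{ij}|$, or all sensors if $m\le 2p$. Call the remaining set $\mathcal S$, and split the removed sensors into sets $\mathcal I_0,\mathcal I_1$ of size at most $p$. For a sequence $\Delta(0),\dots,\Delta(K)$, put
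$$J(\Delta)=\|\Delta(0)\|^2+\sum_{k<K}\|\Delta(k+1)-A\Delta(k)\|^2+\sum_{k\le K}\|C_{\mathcal S}\Delta(k)\|^2 .$$
Let $\mu$ have modulus $1+\beta_j$ and the same argument as $\lambda_j$ (any argument if $\lambda_j=0$). For $\Delta(k)=\mu^{k-K}V_j$ we have $\|\Delta(K)\|=1$ and
$$\limsup_{K\to\infty}J(\Delta)\le\big((\beta_j-d_j)^2+m\gamma_j^2\big)\frac{(1+\beta_j)^2}{2\beta_j}\lesssim\kappa_j^{-2}.$$
Both $J(\Delta)$ and $\|\Delta(K)\|^2$ are sums of contributions from $\operatorname{Re}\Delta$ and $\operatorname{Im}\Delta$. Taking one of these parts for large $K$ and rescaling gives a real sequence with $J(\Delta)=1/\Theta$ and $\kappa_j\lesssim\|\Delta(K)\|$.

Consider two attacks. The first adds $C_i\Delta(k)$ on $\mathcal I_0$, and the second subtracts it on $\mathcal I_1$. Under the second attack, shift $x(0)$ by $\Delta(0)$, shift $w(k)$ by $\Delta(k+1)-A\Delta(k)$, and shift $v_{\mathcal S}(k)$ by $-C_{\mathcal S}\Delta(k)$. The two runs now have identical outputs, and their states at time $K$ differ by $\Delta(K)$.

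By (F1), the shift changes probabilities by at most $1/2$. So under one of the two attacks, any estimator errs by at least $\|\Delta(K)\|/2$ with probability at least $1/4$. ∎

We next build a filter that isolates one mode in the output of one sensor. Let $\alpha=1/(n\Theta^2)$, $\rho=1-\alpha$ and $\mathcal J=\{l:d_l>-\alpha/2\}$. For $j\in\mathcal J$ define
$$B_l(z)=\frac{z-\lambda_l}{z-\rho^2/\bar\lambda_l},\qquad F_j(z)=\prod_{l\in\mathcal J\setminus\{j\}}\frac{B_l(z)}{B_l(\lambda_j)},\qquad \Gamma_j=\sup_{|z|\ge\rho}|F_j(z)| .$$
The filter $F_j$ is proper, with poles in $|z|<\rho$. It equals 1 at $\lambda_j$ and vanishes at the other eigenvalues indexed by $\mathcal J$.

**Lemma 2.** $\Gamma_j\le(n\Theta)^{O(M+1)}$, where $M=M(A)$.

*Proof.* On $|z|=\rho$ we have $|B_l(z)|=|\lambda_l|/\rho$. The maximum principle gives
$$\Gamma_j^2=\prod_{l\in\mathcal J\setminus\{j\}}\frac{|\lambda_j\bar\lambda_l-\rho^2|^2}{\rho^2|\lambda_j-\lambda_l|^2}=\prod_{l\in\mathcal J\setminus\{j\}}\left(1+\frac{(|\lambda_j|^2-\rho^2)(|\lambda_l|^2-\rho^2)}{\rho^2|\lambda_j-\lambda_l|^2}\right).$$
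Writing $D_l=|\lambda_j-\lambda_l|$, we obtain
$$2\log\Gamma_j\le\sum_{l\in\mathcal J\setminus\{j\}}\log\big(1+16(d_j+\alpha)(d_l+\alpha)/D_l^2\big).$$
A term with $\min(d_j,d_l)\le\alpha$ is at most $64\alpha\Theta^2=64/n$. Every other term is at most $\log(1+64d_jd_l/D_l^2)$. At most $M$ of these have $D_l\le d_j/2$, and they contribute $O(M\log\Theta)$.

Divide the remaining terms into $O(\log(1/\alpha))$ dyadic levels $h/2<d_l\le h$. Since $d_l\le d_j+D_l<3D_l$, each has $D_l>\max(d_j,h)/6$.

For $D\ge h/6$, the part of the annulus $h/2<|z|-1\le h$ within distance $2D$ of $\lambda_j$ is covered by $O(D/h)$ sets of diameter $h/4$. Each set contains at most $M$ eigenvalues of this level. The terms of this level with $D\le D_l<2D$ therefore contribute
$$O\big(M(D/h)\cdot d_jh/D^2\big)=O(Md_j/D).$$
Summing over $D=2^i\max(d_j,h)/6$, $i\ge0$, gives $O(M)$ for each level. ∎

*Proof of Theorem 1.* Write $\bar x=V^{-1}x$ and $\bar w=V^{-1}w$ for the modal state and noise. Call mode $j$ *active* if $j\in\mathcal J$ and $d_j>-\gamma_j$.

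An inactive mode has $d_j<0$, and we estimate it by zero. Its variance is at most $\Theta^3/|d_j|\lesssim\kappa_j^2$, because either $|d_j|\ge\alpha/2$ or $|d_j|=\beta_j$.

An active mode has $\gamma_j>0$ and $\kappa_j^2=\beta_j/\gamma_j^2$. Put
$$\pi_j=\frac{\lambda_j}{|\lambda_j|(1+\beta_j)},\qquad T_j(z)=\frac{\lambda_j-\pi_j}{z-\pi_j}.$$
We have $|\lambda_j-\pi_j|\le2\beta_j$ and $1-|\pi_j|^2\ge\beta_j/(1+\beta_j)$. Hence
$$\|(z-\pi_j)^{-1}\|_{H_2}^2\lesssim1/\beta_j,\qquad \|T_j\|_{H_2}^2\lesssim\beta_j. \tag{2}$$
For each of the $2p+1$ sensors with the largest $|c_{ij}|$, form the local estimate $\zeta_{ij}=T_jF_j\,y_i/c_{ij}$.

Set $w(-1)=x(0)$ and extend all signals by zero into the past, so that $\bar x_l=(z-\lambda_l)^{-1}\bar w_l$. For an honest sensor, the identity $(T_j-1)/(z-\lambda_j)=-1/(z-\pi_j)$ gives
$$\zeta_{ij}-\bar x_j=\frac{T_j}{c_{ij}}\left(\sum_{l=1}^nc_{il}\frac{F_j-\mathbb 1_{l=j}}{z-\lambda_l}\,\bar w_l+F_jv_i\right)-\frac{\bar w_j}{z-\pi_j}. \tag{3}$$
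Each fraction in the sum is stable and has modulus at most $4\Gamma_j/\alpha$ on the unit circle. For $l\notin\mathcal J$, this follows from $|\lambda_l|\le1-\alpha/2$. For $l\in\mathcal J$, the pole at $\lambda_l$ cancels and the bound holds on $|z|=\rho$, so the maximum principle applies. By (2) and (3),
$$\sup_k\mathbb E|\zeta_{ij}(k)-\bar x_j(k)|^2\lesssim\Gamma_j^2\beta_j/\gamma_j^2+1/\beta_j\lesssim\Gamma_j^2\kappa_j^2 .$$

Estimate $\bar x_j$ by taking medians of the real and imaginary parts of its $2p+1$ local estimates. Each median lies between two honest values. Its squared error is thus at most the sum of the honest squared errors.

Multiply the vector of modal estimates by $V$ and take the real part, obtaining $\tilde x(k)$. By Lemma 2, its error is at most
$$U=m^{c'}(n\Theta)^{c'(M+1)}\max_j\kappa_j$$
for an absolute constant $c'$.

Finally, project the Kalman estimate $\hat x_{\rm KF}(k)$ onto the ball of radius $U/\sqrt\delta$ around $\tilde x(k)$, and output the result. Its error is at most $2U/\sqrt\delta$, and Lemma 1 gives the stated ratio. Without attack, $\hat x_{\rm KF}$ is the conditional mean, so $\mathbb E\|\hat x_{\rm KF}-\tilde x\|^2\le\mathbb E\|x-\tilde x\|^2\le U^2$. By Markov's inequality, the projection moves it with probability at most $\delta$.

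There are at most $(2p+1)n$ filters, each of order at most $n$. For rational data, the quantities compared in the design are algebraic numbers of polynomial degree and bit size. They can be compared exactly, and all coefficients can be approximated, in polynomial time. Medians and projections are Lipschitz, so polynomial working precision suffices. ∎

### B. Identical subsystems inside non-derogatory dynamics

The derogatory matrix $A_0\otimes I_g$ has trajectories $\varphi(k)\otimes\xi$, with one time profile $\varphi$ for all $\xi\in\mathbb R^g$. Filtering in time cannot separate the coordinates of $\xi$. The next definition asks for this behavior approximately, over a finite horizon.

**Definition 5 (Replicas).** The matrix $A$ has *$g$ replicas of gain $L$ at scale $b$* if there are an integer $K\le b$, vectors $\varphi(0),\dots,\varphi(K)$ in some $\mathbb R^r$, and a linear map $W:\mathbb R^r\otimes\mathbb R^g\to\mathbb R^n$ such that:

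1. $\|\psi\|/b\le\|W\psi\|\le b\|\psi\|$ for all $\psi$;
2. $\|\varphi(0)\|\le1$ and $\|\varphi(K)\|\ge L$;
3. for all $\xi\in\mathbb R^g$ and $0\le k\le K$,
$$\|A^kW(\varphi(0)\otimes\xi)-W(\varphi(k)\otimes\xi)\|\le b\|\xi\|. \tag{4}$$

**Lemma 3.** *Let $n\ge3$ and $\Theta\ge2$.*

*(a) There is an absolute $c_1>0$ such that, if $A$ is $\Theta$-separated and $r=\lfloor c_1M(A)/(g\log n)\rfloor\ge1$, then $A$ has $g$ replicas of gain $2^{r/2}-1$ at scale $2n\Theta$.*

*(b) Let $A$ be any real matrix with $\|A\|\le\Theta$ and at least $N$ eigenvalues of modulus at least $\sigma>1$, counted with multiplicity. If $K\ge1$ and $g(K+2)^4\le N\log\sigma/(2\log\Theta)$, then $A$ has $g$ replicas of gain $\sigma^{K/2}$ at scale $n$.*

*Proof of (a).* Let $j$ attain $M=M(A)$. Cover the disc $|z-\lambda_j|\le d_j/2$ by a constant number of sets of diameter $d_j/100$, and split each set by the sign of the imaginary part. One piece contains $N=\Omega(M)$ eigenvalues, which we relabel $\lambda_1,\dots,\lambda_N$. Put $\mathbb F=\mathbb R$ if they are real and $\mathbb F=\mathbb C$ otherwise.

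Let $\lambda=\lambda_1$ and $d=|\lambda|-1$. This $d$ is at least the radius of the disc, so
$$\lambda_l=\lambda(1+dz_l/50),\qquad z_l\in\mathbb F,\quad |z_l|\le1 .$$
Choose $c_1$ so that $N\ge8gr\log n$. Then $N\ge2$, and separation gives $d\ge50/\Theta$. Set $K=\lceil r/d\rceil$, so that $K\le2r/d\le n\Theta$.

*Approximating the trajectories.* Define a row $f_l$ and a column $\psi(k)$ by
$$f_l=(1,z_l,\dots,z_l^{r-1}),\qquad \psi(k)=\Big(\lambda^k\tbinom ki(d/50)^i\Big)_{0\le i<r}.$$
Then $f_l\psi(0)=1$. For $k\le K$, the binomial theorem gives
$$|\lambda_l^k-f_l\psi(k)|\le e^{2r}\sum_{i\ge r}\frac{(r/25)^i}{i!}\le(e^3/25)^r\le1. \tag{5}$$

*Balancing the rows.* Minimize $\log\det\sum_le^{t_l}f_l^*f_l$ subject to $\sum_l t_l=0$. Any $r$ of the rows $f_l$ are independent. By the Cauchy–Binet formula, the objective is therefore at least a constant plus the sum of the $r$ largest $t_l$. Since $r<N$, it is coercive and attains its minimum. At the minimum all partial derivatives are equal, and their sum is $r$.

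Normalizing the numbers $e^{t_l}$ gives positive weights $\omega_l$ with sum 1. With $P=\sum\omega_lf_l^*f_l$ and $q_l=\sqrt{\omega_l}f_lP^{-1/2}$, we have
$$\sum_lq_l^*q_l=I,\qquad \|q_l\|^2=r/N .$$

*Splitting the rows.* Assign each $l$ independently to a uniformly random group $\iota(l)\in\{1,\dots,g\}$. By (F2), the probability that some group has $\sum q_l^*q_l\not\succeq I/(2g)$ is at most $gre^{-N/(8gr)}\le gr/n<1$. Fix an assignment with no such group. The map
$$W_0:\mathbb F^r\otimes\mathbb R^g\to\mathbb F^N,\qquad W_0(\varphi\otimes\xi)=(\xi_{\iota(l)}\,q_l\varphi)_{l\le N},$$
then has singular values in $[(2g)^{-1/2},1]$.

Put $\varphi(k)=P^{1/2}\psi(k)$, so that $q_l\varphi(k)=\sqrt{\omega_l}f_l\psi(k)$. Then $\|\varphi(0)\|=1$, and by (5),
$$\|\varphi(K)\|\ge(1+0.98d)^{r/d}-1\ge2^{r/2}-1.$$
Inequality (5) also gives (4) for $\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $W_0$, with right side $\|\xi\|$.

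Finally, compose $W_0$ with $\zeta\mapsto\operatorname{Re}\sum_l\zeta_lV_l$. This map intertwines the diagonal matrix with $A$. No two of the chosen eigenvalues are conjugate, so its singular values lie in $[1/(\sqrt2\Theta),\sqrt n]$. Identifying $\mathbb C^r$ with $\mathbb R^{2r}$ when necessary completes the proof.

*Proof of (b).* Restrict $A^K$ to the real invariant subspace of the eigenvalues of modulus at least $\sigma$. Its singular values have geometric mean at least $\sigma^K$, and each is at most $\Theta^K$. So at least $N\log\sigma/(2\log\Theta)$ of them are at least $\sigma^{K/2}$. There is thus a subspace of dimension at least $g(K+2)^4$ on which $\|A^Kx\|\ge\sigma^{K/2}\|x\|$.

Put $D=(K+1)^2$. In this subspace, successively choose $g(D+1)$ unit vectors $u_i$ with
$$\langle A^ku_i,A^{k'}u_{i'}\rangle=0\qquad(i\ne i',\ 0\le k,k'\le K).$$
Each earlier vector imposes at most $D$ linear conditions, so there is enough room.

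Apply (F3) to the Gram matrices $P_i=(\langle A^ku_i,A^{k'}u_i\rangle)_{k,k'}$. We obtain $g$ groups, each with convex weights $\omega_i$ giving the same matrix $P=\sum\omega_iP_i$. Let $\tilde u_j=\sum\sqrt{\omega_i}u_i$, summed over group $j$. Then
$$\langle A^k\tilde u_j,A^{k'}\tilde u_{j'}\rangle=P_{kk'}\mathbb 1_{j=j'} .$$
Write $P$ as the Gram matrix of vectors $\varphi(0),\dots,\varphi(K)$ spanning some $\mathbb R^r$. The assignment $\varphi(k)\otimes\xi\mapsto A^k\sum_j\xi_j\tilde u_j$ preserves inner products, so it extends to an isometry $W$. The left side of (4) is zero, $\|\varphi(0)\|=1$, and $\|\varphi(K)\|\ge\sigma^{K/2}$. ∎

### C. The loss is unavoidable

**Theorem 2.** *Let $A_n\in\mathbb Q^{n\times n}$, $n=1,2,\dots$, have norm and description length $n^{O(1)}$. Fix $\tau>0$, $\sigma>1$ and $\varepsilon\in(0,1)$. In each case below there is a constant $c$ such that every polynomial-time estimator has, for infinitely many $n$, error greater than $\mathcal E_n$ on some $c$-tame system with matrix $A_n$. The conditions on $A_n$ are required for all large $n$.*

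1. *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. If $A_n$ is $n^{O(1)}$-separated and $M(A_n)\ge n^\tau$, one may take*
$$\mathcal E_n=\exp\big(M(A_n)^{1-\varepsilon}\big).$$
2. *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. If $A_n$ has at least $n^\tau$ eigenvalues of modulus at least $\sigma$, one may take $\mathcal E_n=\exp(n^{\tau/5})$.*
3. *Assume that, for infinitely many $\nu$, 1-in-3 SAT on $\nu$ variables has no circuits of size $2^{\nu^\tau}$. There is $c_2$, depending only on $\tau$, such that if $A_n$ is $n^{O(1)}$-separated and $M(A_n)\ge\log^{c_2+1}n$, one may take $\mathcal E_n=\exp(M(A_n)/\log^{c_2}n)$.*

**Remark 1.** In cases 1 and 3, Theorem 1 achieves error $\exp(O(M\log n))$ on all $c$-tame systems. In case 1, therefore, the exponent 1 of $M$ in the logarithm of the error is optimal. In case 3, the logarithms of the upper and lower bounds differ only by a power of $\log n$. Throughout, $\operatorname{err}^*$ is polynomial. There is no conflict with [1], whose guarantee is that the error is finite.

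The proof uses the following decoding problem. Its hardness is proved in the Appendix.

**Lemma 4.** *There is an integer $c_0$ such that, for all large $\nu$, a randomized circuit of size $\nu^{O(1)}$ maps 1-in-3 SAT instances on $\nu$ variables to triples $(G,s,p_0)$. Here $G\in\mathbb Q^{m_0\times g}$ has orthogonal columns with norms in $[1,2]$, $s\in\mathbb Q^{m_0}$, and $1\le p_0\le m_0\le\nu^{c_0}$. For a satisfiable instance, both of the following hold with probability at least $\nu^{-c_0}$.*

*(i) We have $s=G\xi+e$, where $\|\xi\|\le\sqrt{m_0}$ and $e\in\{0,1\}^{m_0}$ has $p_0$ ones. A fixed set of coordinates of $e$ is a satisfying assignment.*

*(ii) For every $\xi'\ne0$, more than $12p_0$ entries of $G\xi'$ have modulus at least $\nu^{-c_0}\|\xi'\|$.*

**Lemma 5.** *For every $c$ there is $c'$ such that the following holds for all large $\nu$. Let $A\in\mathbb Q^{n\times n}$ have norm and description length at most $n^c$, and let it have $\nu^{c_0}$ replicas of gain $L$ at scale $n^c$. Let $1\le\mathcal E\le L/n^{c'}$. If a fixed polynomial-time estimator has error at most $\mathcal E$ on all $c'$-tame systems with matrix $A$, then 1-in-3 SAT on $\nu$ variables has circuits of size $n^{O(1)}$.*

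*Proof.* Since $W$ is injective, $r$ and $\nu^{c_0}$ are at most $n$. Apply Lemma 4 and suppose that (i) and (ii) hold. If $g=0$, then $s=e$ already gives the assignment. Otherwise restrict $W$ to its first $g$ replicas.

*The sensors.* Let $E$ be the matrix of (F4), with $m_1$ rows. Put $p=m_1p_0$ and
$$C=\chi\begin{bmatrix}(E\otimes G)W^+\\ \mathbf 1_{2p+1}\otimes(I-WW^+)\end{bmatrix},$$
where $\chi=n^{-O(1)}$ makes every row norm at most $1/2$.

To check (1), write $x=W\psi+x^\perp$ with $x^\perp$ orthogonal to the range of $W$. If $\|x^\perp\|\ge\|x\|/2$, the second block repeats a large coordinate of $x^\perp$ in $2p+1$ rows.

Otherwise $\|\psi\|\ge\|x\|/(2n^c)$. View $\psi$ as an $r\times g$ matrix $\Psi$, so that $(E\otimes G)\psi$ is $E\Psi G^*$. Apply (F4) to the longest column of $\Psi$. At least $3m_1/16$ rows of $E\Psi$ have norm at least $\|\psi\|/(2\sqrt g)$. By (ii), more than
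$$(3m_1/16)\cdot12p_0>2p$$
entries of $Cx$ have modulus at least $n^{-O(1)}\|x\|$.

*The simulated attack.* Generate an attack-free run $(x^\circ,y^\circ)$ with identity covariances. For $0\le k\le K$, give the estimator
$$y(k)=y^\circ(k)+\eta\chi\begin{bmatrix}E\varphi(k)\otimes s\\0\end{bmatrix}, \tag{6}$$
where $\eta>0$ is chosen below. This requires no knowledge of $\xi$ or $e$. For the analysis, define
$$\Delta(k)=\eta A^kW(\varphi(0)\otimes\xi),\qquad \tilde v(k)=C\big(\eta W(\varphi(k)\otimes\xi)-\Delta(k)\big),\qquad a(k)=\eta\chi\begin{bmatrix}E\varphi(k)\otimes e\\0\end{bmatrix}.$$
The attack $a$ is supported on a fixed set of $m_1p_0=p$ sensors. Since $s=G\xi+e$, equation (6) reads
$$y(k)=C\big(x^\circ(k)+\Delta(k)\big)+v(k)+\tilde v(k)+a(k).$$
This is an attacked run whose initial state is shifted by $\Delta(0)$ and whose measurement noise is shifted by $\tilde v$. By Definition 5, the total shift has norm at most $\eta n^{O(1)}$. Choose $\eta=n^{-O(1)}$ to make it at most $1/4$. By (F1) and Markov's inequality,
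$$\|\hat x(K)-x^\circ(K)-\Delta(K)\|\le2\mathcal E$$
with probability at least $3/4-1/8$.

*Recovering the assignment.* On this event, (4) shows that the known vector $\hat x(K)-x^\circ(K)$ is within $n^{O(1)}\mathcal E$ of $\eta W(\varphi(K)\otimes\xi)$. The latter is a linear function of $\xi$ with least singular value at least $\eta L/n^c$. Least squares gives $\hat\xi$ with
$$\|\hat\xi-\xi\|\le n^{O(1)}\mathcal E/L\le1/10,$$
provided $c'$ is large enough in terms of $c$. Rounding $s-G\hat\xi$ recovers $e$.

*Finite precision.* The matrices $A^k$, $W$, $C$ and the vectors $\varphi(k)$ have norm at most $2^{n^{O(1)}}$. Store $W$ and $\varphi$ in the circuit, and round $C$, to a sufficiently large polynomial number of bits. Generate $y^\circ$ with the rounded $C$. These changes add an exponentially small amount to $\tilde v$ and preserve (1) with a larger exponent. The precision needed depends only on $c$, so the system is $c'$-tame.

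Each $y_i(k)$ has density at most 1. Sampling the Gaussian variables to a further polynomial number of bits therefore gives the correctly rounded inputs, except with exponentially small probability.

The circuit cuts off the estimator after polynomial time and checks the recovered assignment. It never accepts an unsatisfiable instance, and it accepts a satisfiable one with probability at least $\nu^{-c_0}/2$. There are at most $2^{\nu^3}$ instances. After polynomially many repetitions, one fixed choice of the random bits works for all of them. ∎

*Proof of Theorem 2.* The scales in Lemma 3 are polynomial in $n$, so Lemma 5 supplies a constant $c$. Suppose that an estimator has error at most $\mathcal E_n$ on all $c$-tame systems with matrix $A_n$, for all large $n$. Given a large $\nu$, put $g=\nu^{c_0}$ and choose $n$ as follows. Write $M=M(A_n)$.

1. Take $n=\lceil g^{2/(\tau\varepsilon)}\rceil$. Then $g\le M^{\varepsilon/2}$, and Lemma 3(a) gives $\log L=\Omega(M^{1-\varepsilon/2}/\log n)$.
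2. Take $n=\lceil g^{10/\tau}\rceil$ and $K=\lfloor n^{0.22\tau}\rfloor$. Then $g(K+2)^4=O(n^{0.98\tau})$, and Lemma 3(b) gives $\log L=\Omega(n^{0.22\tau})$.
3. Take $n=\lceil\exp(\nu^{\tau/2})\rceil$ and $c_2=2c_0/\tau+2$. Then $g\le\log^{c_2-2}n$, and Lemma 3(a) gives $\log L=\Omega(M/\log^{c_2-1}n)$.

In each case $L\ge n^c\mathcal E_n$ for large $\nu$, so Lemma 5 gives circuits of size $n^{O(1)}$. This size is $\nu^{O(1)}$ in cases 1 and 2, and $\exp(O(\nu^{\tau/2}))$ in case 3. Each contradicts the corresponding assumption. ∎

## IV. Examples

The lower bounds below are meant in the sense of Theorem 2 and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

*A ring with gain.* Let $A=(1+d)S$, where $S$ is the cyclic shift and $0\le d\le1$. This matrix is normal and $n$-separated. If $d=O(1/n)$, then $M=O(1)$ and Theorem 1 loses only a polynomial factor. If $d=1/\lfloor n^\theta\rfloor$ with $0\le\theta<1$, then $M$ has order $n^{1-\theta}$. The worst-case error attainable in polynomial time then lies between $\exp(n^{1-\theta-\varepsilon})$ and $\exp(n^{1-\theta+\varepsilon})$. The two regimes have the same eigenvectors and, up to a factor 2, the same eigenvalue gaps.

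*Decoupled modes.* The matrix $\operatorname{diag}(1+1/n,1+2/n,\dots,2)$ is $n$-separated and has $M\ge n/2$. It forces error $\exp(n^{1-\varepsilon})$.

*Random dynamics.* Let $A_n$ have independent, equiprobable entries $\pm\sigma/\lceil\sqrt n\rceil$, with $\sigma>1$ rational. By the circular law [21], almost surely $\Omega(n)$ eigenvalues have modulus at least $(1+\sigma)/2$. Almost every such sequence therefore forces error $\exp(n^{1/5})$.

*A chain of integrators.* Let $A$ be a single Jordan block with eigenvalue 1. Take $g$ consecutive blocks of $r=\lfloor n/g\rfloor$ coordinates. A trajectory that starts at the last coordinate of a block stays in that block for $r-1$ steps, and its entries are binomial coefficients. These trajectories are exact replicas of gain $2^{r-1}/\sqrt r$. Lemma 5 with $g\le n^{\varepsilon/2}$ gives the lower bound $\exp(n^{1-\varepsilon})$, although $M=0$. So separation in Theorem 1 cannot be replaced by the non-derogatory property alone.

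## V. Conclusion

For polynomially separated dynamics, the crowding number controls the accuracy lost by restricting a secure estimator to polynomial time. Bounded crowding costs at most a polynomial factor. Polynomially large crowding $M$ costs between $\exp(M^{1-\varepsilon})$ and $\exp(O(M\log n))$ on the worst tame sensors, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The lower bounds are asymptotic and involve polynomials of very large degree, so they say nothing about small plants. They are worst-case over $C$, and they count design time. We leave open whether unlimited offline computation for a fixed $C$ can avoid the loss.

## Appendix

### A. A sparse integer kernel

Let $\ell=5000\nu$ and $N=\ell^{4042}$. Coordinates are indexed by $0,\dots,N$.

**Lemma 6.** *For large $\nu$ there are $\mu_0=\ell^{-O(1)}$ and an integer matrix $H$ of size $40\ell\times(N+1)$, with $\|H\|_\infty\le\ell^{101}$, such that:*

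*(a) The set $\mathcal Z=\{u\in\{0,1\}^{N+1}:u_0=1,\ \sum_{i\ge1}u_i=\ell,\ Hu=0\}$ takes all $2^\nu$ patterns on some $\nu$ coordinates.*

*(b) For $r=1,2$, every matrix with $r$ orthonormal columns in $\ker H$ has at least $0.9r\ell$ rows of norm at least $\mu_0$.*

*Proof.* Put $q=\ell^{100}$ and $h=40\ell$. Choose independent uniform entries from $\{-(\ell q-1),\dots,0\}$ in column 0, and from $\{0,\dots,q-1\}$ in the other columns.

A Boolean $u$ with $u_0=1$ and $\sum_{i\ge1}u_i=\ell$ lies in $\ker H$ with probability $(\ell q)^{-h}$. Two distinct such vectors both lie there with probability at most $q^{-h}(\ell q)^{-h}$. Hence
$$\mathbb E|\mathcal Z|=\tbinom N\ell(\ell q)^{-h}\ge\ell^\ell,\qquad \mathbb E|\mathcal Z|^2\le2\ell^h(\mathbb E|\mathcal Z|)^2 .$$
By the Paley–Zygmund inequality, $|\mathcal Z|\ge\ell^\ell/2>(N+1)^\nu$ with probability at least $\ell^{-40\ell}/8$. In that event (F5) gives (a).

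Fix $r\in\{1,2\}$ and put $d=0.9r\ell$. Call $H$ *bad* if $\|HU\|\le1$ for some $U$ with $r$ orthonormal columns and at most $d$ nonzero rows.

There are at most $\ell^{4043d}$ supports of size $d$, and on each one $H$ has norm at most $\ell^{103}$. The orthonormal matrices on a given support have an $\ell^{-103}$-net of size at most $(3\ell^{103})^{rd}\le\ell^{208d}$. A bad $H$ satisfies $\|HU\|\le2$ at some net point $U$.

By the Cauchy–Binet formula, such a $U$ has an $r\times r$ submatrix whose determinant has modulus at least $1/d$. The entries of its inverse have modulus at most $d$. In a given row of $H$, condition on all entries except the corresponding $r$. The inequality $\|HU\|\le2$ confines each of these $r$ entries to an interval of length $4rd\le16\ell$. This has probability at most $\ell^{-98r}$ per row. Therefore
$$\Pr[H\text{ is bad}]\le\ell^{4251d-98rh}\le\ell^{-94r\ell}.$$
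So some $H$ satisfies (a) and is bad for neither value of $r$.

Suppose that $U$ violates (b). Set its rows of norm below $\mu_0$ to zero, and take the orthonormal factor $U'$ of the polar decomposition. It has at most $d$ nonzero rows, and $\|U'-U\|\le2\mu_0\sqrt{N+1}$. For a suitable $\mu_0=\ell^{-O(1)}$ this gives $\|HU'\|\le1$, a contradiction. ∎

### B. Proof of Lemma 4

*Step 1: a unique Boolean solution.* Store $H$ in the circuit, and identify the $\nu$ variables with the coordinates in Lemma 6(a). Let $\hat Hu=0$ be the system consisting of
$$Hu=0,\qquad \sum_{i\ge1}u_i=\ell u_0,\qquad \sum_{i\ge1}\omega_iu_i=\omega_0u_0,$$
together with $u_i+u_j+u_l=u_0$ for each clause. Here $\omega_1,\dots,\omega_N$ are uniform in $\{1,\dots,2N\}$ and $\omega_0$ is uniform in $\{1,\dots,2N\ell\}$, all independent.

For a satisfiable instance, (F6) shows that with probability at least $1/(4N\ell)$ there is exactly one Boolean solution $u$ with $u_0=1$. Assume this from now on. Define
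$$\mathcal V=\{X\text{ real symmetric}:\ \hat HX=0,\ X_{ii}=X_{0i}\text{ for all }i\}.$$
The matrix $X_\star=uu^*$ belongs to $\mathcal V$, and its support $\mathcal T$ has size $n_0=(\ell+1)^2$. Let $\Pi X=X-X_{00}X_\star$. This is a projection of $\mathcal V$ into itself with $\Pi X_\star=0$.

*Step 2: a gap of $3/2$.* We claim that, for some $\mu_1=\ell^{-O(1)}\le1$,
$$\text{every }X\in\mathcal V\text{ has at least }1.5n_0\text{ entries of modulus at least }\mu_1\|\Pi X\|_\infty. \tag{7}$$
Let $X\ne0$, and let $\tau$ be the $\lceil1.5n_0\rceil$-th largest modulus of an entry. We must show $\|\Pi X\|_\infty\le\ell^{O(1)}\tau$.

Let $\sigma_1,\sigma_2$ be the two eigenvalues of $X$ of largest modulus. If $\sigma_2\ne0$, the corresponding eigenvectors lie in $\ker H$. By Lemma 6(b), at least $1.8\ell$ rows of $X$ have norm at least $\mu_0|\sigma_2|$. Each of these rows lies in $\ker H$, so it has at least $0.9\ell$ entries of modulus at least $\mu_0^2|\sigma_2|$. Since $1.62\ell^2\ge\lceil1.5n_0\rceil$, in all cases $|\sigma_2|\le\tau':=\tau/\mu_0^2$.

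Thus $\|X-\sigma_1zz^*\|\le\tau'$ for a unit vector $z\in\ker\hat H$. The equations $X_{ii}=X_{0i}$ give
$$|z_i(z_i-z_0)|\le\theta:=2\tau'/|\sigma_1|\qquad\text{for all }i.$$
Fix a sufficiently small $\theta_0=\ell^{-O(1)}$. If $\theta\ge\theta_0$, then $\|\Pi X\|_\infty\le2|\sigma_1|\le4\tau'/\theta_0$, as required.

Suppose that $\theta<\theta_0$. Applying the displayed inequality to a largest coordinate of $z$ gives $|z_0|\ge\frac12(N+1)^{-1/2}$. Hence $z/z_0$ is entrywise within $8(N+1)\theta$ of a Boolean vector $u'$ with $u'_0=1$. The integer vector $\hat Hu'$ has all entries of modulus below 1, so it is zero, and $u'=u$. Therefore
$$\|X-\sigma_1z_0^2X_\star\|_\infty\le\tau'+24(N+1)\theta|\sigma_1|=(48N+49)\tau'.$$
Applying $\Pi$ at most doubles this bound and proves (7).

*Step 3: tensor powers.* Regard elements of $\mathcal V$ as vectors indexed by pairs, and write $o=(0,0)$. For $Z\in\mathcal V^{\otimes j}$, call an entry *large* if its modulus is at least $\mu_1^j\|\Pi^{\otimes j}Z\|_\infty$. We claim that
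$$Z\text{ has at least }(1.5n_0)^j\text{ large entries, and at least }(0.5n_0)^j\text{ of them have no index in }\mathcal T. \tag{8}$$
For $j=1$ this follows from (7). In general, let $(i_1,\dots,i_j)$ attain $\|\Pi^{\otimes j}Z\|_\infty$, and apply (7) to $\big((I\otimes\Pi^{\otimes(j-1)})Z\big)(\cdot,i_2,\dots,i_j)$. We obtain at least $1.5n_0$ indices $i$ with
$$\|\Pi^{\otimes(j-1)}Z(i,\cdot)\|_\infty\ge\mu_1\|\Pi^{\otimes j}Z\|_\infty .$$
At least $0.5n_0$ of them lie outside $\mathcal T$. Induction on these slices proves (8).

*Step 4: a gap of 12.* Let $t=25$ and $p_0=n_0^t$. Let $\mathcal W$ be the space of symmetric tensors in $\mathcal V^{\otimes t}$, and put
$$\mathcal K=\{Y\in\mathcal W:Y(o,\dots,o)=0\}.$$
We show that every nonzero $Y\in\mathcal K$ has more than $12p_0$ entries of modulus at least $\ell^{-O(1)}\|Y\|_\infty$.

Define $Y_j$ by setting the last $t-j$ indices of $Y$ to $o$ and applying $\Pi^{\otimes j}$. Then $Y_0=0$ and $\Pi^{\otimes j}Y_j=Y_j$. Expanding $X=\Pi X+X_{00}X_\star$ in each factor, and using symmetry, gives
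$$Y(i_1,\dots,i_t)=\sum_{J\subseteq\{1,\dots,t\}}Y_{|J|}(i_J)\prod_{l\notin J}X_\star(i_l). \tag{9}$$
Put $\eta=\mu_1^t/2^{t+1}$. Choose $j\ge1$ maximizing $\eta^{-j}\|Y_j\|_\infty$, and let $\bar y=\|Y_j\|_\infty$. Then $\|Y_l\|_\infty\le\eta\bar y$ for $l>j$, and $\|Y\|_\infty\le2^t\eta^{-t}\bar y$. It suffices to count entries of modulus at least $\mu_1^t\bar y/2$.

Suppose that $j\ge7$. Fix the last $t-j$ indices anywhere in $\mathcal T$, obtaining a slice $Z\in\mathcal V^{\otimes j}$. Applying $\Pi^{\otimes j}$ removes every term of (9) with $J\not\supseteq\{1,\dots,j\}$. Hence $\|\Pi^{\otimes j}Z\|_\infty\ge\bar y-2^t\eta\bar y\ge\bar y/2$. By (8), these slices supply at least $1.5^jp_0>12p_0$ entries of the required size.

Suppose that $j\le6$. Choose a set $J$ of $j$ positions. Take the indices in $J$ outside $\mathcal T$ and the others inside $\mathcal T$. Only supersets of $J$ contribute to (9), so the entry differs from $Y_j(i_J)$ by at most $2^t\eta\bar y=\mu_1^t\bar y/2$. Apply (8) to $Y_j$. Different sets $J$ give disjoint sets of entries, so we obtain at least $\binom{25}j2^{-j}p_0\ge12.5p_0$ entries of the required size.

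*Step 5: the output.* The spaces $\mathcal W$ and $\mathcal K$ lie in dimension $m_0=(N+1)^{50}$. They are defined by linear equations computable from $\hat H$ alone. By Gram–Schmidt and scaling, compute a rational orthogonal basis $G$ of $\mathcal K$ with column norms in $[1,2]$. Let $s$ be the point of least norm in $\{Y\in\mathcal W:Y(o,\dots,o)=1\}$, or zero if that set is empty.

The Boolean tensor $e=X_\star^{\otimes t}$ lies in this affine set. It has $p_0$ ones and satisfies $e((0,i),o,\dots,o)=u_i$. Moreover, $e-s$ is the orthogonal projection of $e$ onto $\mathcal K$. Thus $s=G\xi+e$ with $\|\xi\|\le\|e\|\le\sqrt{m_0}$, which is (i). Step 4 gives (ii) for a sufficiently large $c_0$. ∎
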